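\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\def\bfm#1{\boldsymbol{#1}}
\def\E{\operatorname{\mathbf E}\nolimits}

\begin{document}

\begin{center}
{\large\bf On the Error Exponent for a BSC\\ with a Limited Number of Noiseless Feedback Instants}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\begin{quotation}\small {\bf Abstract}--
Fixed-length transmission over a binary symmetric channel is studied when noiseless feedback is available at no more than $r$ instants. For three or four messages, with instants scheduled ahead by the transmitter, we find the best error exponent exactly for every $r$. It approaches Berlekamp's exponent geometrically. If the receiver chooses the instants, then for three messages the gap is doubly exponentially small in $r$. In that case $\log_2\ln n+O(1)$ instants are necessary and sufficient to come within a large constant factor of the full-feedback error probability at length $n$. For five or more messages and at zero rate, with scheduled instants, the exponent is strictly smaller than for four messages, but its gap is still exponentially small in $r$.
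\end{quotation}}
{\begin{quotation}\small
{\it Key words:} error exponent, noiseless feedback, switching moments, stopping times.
\end{quotation}}

\section{Introduction and Main Results}

One of $M$ equiprobable messages $\theta_1,\ldots,\theta_M$ is to be sent in $n$ uses of the binary symmetric channel ${\rm BSC}(p)$, where $0<p<1/2$ and $q=1-p$. Without feedback, the best error exponents for two and three messages are
$$
E_2=\frac12\ln\frac1{4pq},\qquad E_3=\frac23E_2 .
$$
If noiseless feedback follows every symbol, then by the results of Berlekamp \cite{Ber} and Burnashev \cite[Theorem~1]{Bur} the least error probability for three messages lies between two constant multiples of $e^{-nF}$, where
$$
F=-\ln\bigl(p^{1/3}q^{2/3}+p^{2/3}q^{1/3}\bigr).
$$
The exponents for more messages and for zero rate are the same:
\begin{equation}\label{chain}
F_3(p)=F_4(p)=F_5(p)=\ldots=F(0,p)=F .
\end{equation}
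We use these results only for comparison.

Remarks 1 and 2 of \cite{Bur} explain the step from $E_3$ to $F$. Feedback lets the transmitter change its code once one message has fallen behind, and $F$ is the exponent of the event that all three messages stay level under the simplex code. This suggests a question: \emph{how many times must the code be changed, and how much does each change gain?}

A \emph{method with $r$ feedback instants} has instants $0=t_0\le t_1\le\ldots\le t_r\le t_{r+1}=n$. At the instant $t_j$ the transmitter learns the output $\bfm y^{t_j}=(y_1,\ldots,y_{t_j})$. Depending on it, the transmitter selects $M$ codewords of length $n-t_j$, and it sends the codeword of the true message until $t_{j+1}$. The interval $(t_j,t_{j+1}]$ is called a \emph{block}. We consider two rules for the instants.
\begin{enumerate}
\item \emph{Scheduled instants:} $t_{j+1}$ is a function of $\bfm y^{t_j}$. This includes instants fixed before transmission.
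\item \emph{Triggered instants:} the $t_j$ are arbitrary stopping times of the output sequence, so the receiver interrupts the transmitter when it chooses.
\end{enumerate}
Let $P^{(r)}_{\rm e}(M,n,p)$ and $\tilde P^{(r)}_{\rm e}(M,n,p)$ be the least average error probabilities under the first and second rule. Put
$$
F^{(r)}_M(p)=\limsup_{n\to\infty}\frac1n\ln\frac1{P^{(r)}_{\rm e}(M,n,p)},
$$
and define $\tilde F^{(r)}_M(p)$ in the same way from $\tilde P^{(r)}_{\rm e}$. Taking $M=\lceil e^{Rn}\rceil$ in the displayed formula and then letting $R\to0$ defines the zero-rate exponent $F^{(r)}(0,p)$.

The closest earlier work is that of Burnashev and Yamamoto \cite{BY}. They analyse a method with one fixed switching moment, after which only the two most probable messages are tested. They point out that it is not optimal even for one moment, and that a growing number of moments recovers the full-feedback performance; no rate of convergence is given. For worst-case errors, Gupta, Guruswami and Zhang \cite{GGZ} correct a fraction $1/3-\varepsilon$ with a number of rounds polynomial in $1/\varepsilon$, and show that this number must grow. Braverman et al.\ \cite{BEKSZ} find the exact tradeoff for worst-case erasures and study one round for bit flips. For three or four messages the worst-case problem for bit flips is trivial, since the fraction $1/3$ is reached without feedback. The recent results \cite{Zong} for general channels assume feedback after every symbol. To our knowledge, $F^{(r)}_M(p)$ has not been determined for any $M\ge3$ and $r\ge1$.

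Introduce the quantities
\begin{equation}\label{Phi}
\rho=\frac{F-E_3}{E_2-E_3},\qquad
\Phi_r=E_2-\frac{E_2-E_3}{1+\rho+\ldots+\rho^r}.
\end{equation}
As shown in \S\,2, $0<\rho<2/3$. The sequence $\Phi_r$ increases from $\Phi_0=E_3$ to $F$, and
\begin{equation}\label{gap}
g_r:=F-\Phi_r=(E_2-F)\frac{\rho^{r+1}}{1-\rho^{r+1}} .
\end{equation}
Below, $c$ and $C$ are positive constants that depend only on $p$ and may change from line to line. Our main result is an exact formula.

\medskip
{\bf Theorem 1.} {\it For $M\in\{3,4\}$, scheduled instants, and all $r,n\ge0$,
\begin{equation}\label{th1}
\frac{c\,e^{-n\Phi_r}}{(r+1)(n+1)^{3r+1}}\le P^{(r)}_{\rm e}(M,n,p)\le C(r+1)e^{-n\Phi_r}.
\end{equation}
Consequently,
$$
F^{(r)}_3(p)=F^{(r)}_4(p)=\Phi_r .
$$
The upper bound is attained with instants fixed before transmission, the block lengths being proportional to $1,\rho,\ldots,\rho^r$ up to rounding.}

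\medskip
{\it Remark 1}. The formula can be read as follows. The noise keeps three messages level until $t_j$, and two of them level afterwards. The transmitter does not see the change until $t_{j+1}$. The cost of this event is
$$
Ft_j+E_3(t_{j+1}-t_j)+E_2(n-t_{j+1}),
$$
and geometric blocks make all $r+1$ such costs equal to $n\Phi_r$. The lower bound in \eqref{th1} shows that asymmetric codes and adaptive block lengths do not improve the exponent.

{\it Remark 2}. For $p=0.1$ the exponents $\Phi_0,\ldots,\Phi_3$ are about $0.341$, $0.405$, $0.425$, $0.434$, while $F\approx0.445$. As $p\to1/2$, the ratios $\Phi_r/E_2$ for $r=0,1,2$ tend to $2/3$, $4/5$, $16/19$, and $F/E_2\to8/9$.

\medskip
Triggered instants are much more effective. Each of them roughly squares the gap.

\medskip
{\bf Theorem 2.} {\it For three messages and triggered instants there is an integer $r_0=r_0(p)$ such that for all $r\ge r_0$}
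\begin{equation}\label{th2}
\exp\bigl(-2^{\,r+r_0}\bigr)\le F-\tilde F^{(r)}_3(p)\le\exp\bigl(-2^{\,r-r_0}\bigr).
\end{equation}

The proofs allow $r$ to grow with $n$. They therefore also show how many instants replace full feedback.

\medskip
{\bf Corollary.} {\it Fix $p$ and a sufficiently large constant $K$, and let $n\to\infty$. For $M\in\{3,4\}$, the least $r$ with $P^{(r)}_{\rm e}(M,n,p)\le Ke^{-nF}$ is
$$
\frac{\ln n}{\ln(1/\rho)}+O(\ln\ln n).
$$
The least $r$ with $\tilde P^{(r)}_{\rm e}(3,n,p)\le Ke^{-nF}$ is $\log_2\ln n+O(1)$.}

\medskip
With finitely many scheduled instants, the chain \eqref{chain} breaks between four and five messages. Exponential convergence nevertheless persists at zero rate.

\medskip
{\bf Theorem 3.} {\it There is an absolute constant $c_0>0$ such that for scheduled instants, all $r\ge0$ and all $M\ge5$,}
\begin{equation}\label{th3}
F-2E_2e^{-c_0r}\le F^{(r)}(0,p)\le F^{(r)}_M(p)<\Phi_r .
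\end{equation}

{\it Remark 3}. By \eqref{gap} and \eqref{th3}, for fixed $p$ the zero-rate exponent $F-\varepsilon$ takes $\Theta(\ln(1/\varepsilon))$ scheduled instants. For $r\ge1$ we do not determine the exact values of $\tilde F^{(r)}_3(p)$, of $F^{(r)}(0,p)$, or of $F^{(r)}_M(p)$ with $M\ge5$.

\medskip
In \S\,2 we prove one upper and one lower bound for three messages. Theorem~1 is derived from them in \S\,3, and Theorem~2 and the Corollary in \S\,4. Theorem~3 is proved in \S\,5, apart from a combinatorial lemma left to the Appendix.

\section{Two Auxiliary Bounds}

Put $\Lambda=\ln(q/p)$ and $\delta=E_2-F$. Then
$$
E_2=\ln\cosh(\Lambda/2),\qquad \delta=\ln\cosh(\Lambda/6),\qquad \rho=1-3\delta/E_2 .
$$
The function $\ln\cosh x$ is strictly convex, $\ln\cosh\sqrt x$ is strictly concave, and both vanish at $0$. Hence $E_2/9<\delta<E_2/3$, that is, $0<\rho<2/3$.

In this section $M=3$ and $\{i,l,k\}=\{1,2,3\}$. A nonconstant column of a code separates one message $\theta_k$ from the other two. We call it \emph{question $k$}, and read the output as ``yes'' if it equals the symbol of $\theta_k$, and as ``no'' otherwise.

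Constant columns may be excluded under both rules. Indeed, replace each of them by any question, discard the answer, and simulate the original output from an independent noise sequence known at both ends. Some fixed value of that sequence gives no larger error probability.

For a history $\bfm y^t$, let $L_k$ be its probability given $\theta_k$. Let $D_k$ be the number of ``no'' minus the number of ``yes'' among the answers to question $k$, and put $\bar D=(D_1+D_2+D_3)/3$. Let $Q$ be the measure under which all answers are independent and equal ``yes'' with probability
$$
u=\frac{p^{1/3}}{p^{1/3}+q^{1/3}};\qquad\text{put also}\quad v=1-2u=\tanh(\Lambda/6).
$$
This is the output frequency in the triple tie of \cite[Appendix]{Bur} and \cite[\S\,2]{BY}. Multiplying over the symbols gives
\begin{equation}\label{GQ}
G:=(L_1L_2L_3)^{1/3}=e^{-Ft}Q(\bfm y^t),\qquad L_k=Ge^{-\Lambda(D_k-\bar D)} .
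\end{equation}

Put $B_k=\sqrt{L_iL_l}$, $B=B_1+B_2+B_3$ and $W=B/G=\sum_ke^{\Lambda(D_k-\bar D)/2}$. For maximum likelihood decoding,
\begin{equation}\label{Bhat}
3P_{\rm e}\le\sum_{\bfm y^n}B(\bfm y^n)=e^{-nF}\E_QW(\bfm y^n).
\end{equation}

{\bf Lemma 1.} {\it Let $s=s_0\ge s_1\ge\ldots\ge s_{r+1}=0$ be integers, and suppose the transmitter knows $\bfm y^{n-s}$. With further feedback at the instants $n-s_1,\ldots,n-s_r$, it can achieve}
\begin{equation}\label{lem1}
\E_Q\bigl[W(\bfm y^n)\mid\bfm y^{n-s}\bigr]\le e^{-\delta s}W(\bfm y^{n-s})
+C\sum_{j:\,s_j>s_{j+1}}\exp\Bigl\{\frac{E_2}3(\rho s_j-s_{j+1})\Bigr\}.
\end{equation}

{\bf Proof.} Summing over the answer to question $k$ leaves $B_k$ unchanged and multiplies $B_i$ and $B_l$ by $e^{-E_2}$. Suppose a block of length $\Delta>0$ contains question $k$ exactly $n_k$ times. Summing over its outputs then turns $B$ into $e^{-E_2\Delta}\sum_kB_ke^{E_2n_k}$.

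Choose $H$ and real $\nu_k\ge0$ with $\sum\nu_k=\Delta$ and $B_ke^{E_2\nu_k}=\max(B_k,H)$. Multiplying these three equalities gives $H\le Ge^{E_2\Delta/3}$, because $G^3=B_1B_2B_3$. Take integers $0\le n_k\le\lceil\nu_k\rceil$ with sum $\Delta$. Since $n_k=0$ whenever $\nu_k=0$,
$$
\sum_kB_ke^{E_2n_k}\le B+3e^{E_2}Ge^{E_2\Delta/3}.
$$

Use this choice in every block. Let $Z_j$ be $e^{-E_2s_j}$ times the sum of $B$ over all continuations of $\bfm y^{n-s}$ to length $n-s_j$. By \eqref{GQ}, the sum of $G$ over these continuations is $e^{-F(s-s_j)}G(\bfm y^{n-s})$. Hence for a nonempty block
$$
Z_{j+1}\le Z_j+Ce^{-Fs}G(\bfm y^{n-s})\exp\Bigl\{\frac{E_2}3(s_j-s_{j+1})-\delta s_j\Bigr\}.
$$
Add these inequalities, divide by $e^{-Fs}G(\bfm y^{n-s})$, and use $\delta=(1-\rho)E_2/3$. $\triangle$

\medskip
For the lower bounds we write the answers down in advance, a device familiar from bandit problems \cite{LS}. A \emph{table} $\omega$ of \emph{shape} $(m_1,m_2,m_3)$ has three rows, and row $k$ lists $m_k$ answers to question $k$. Its \emph{size} is $m=m_1+m_2+m_3$. The quantities $L_k(\omega)$, $D_k(\omega)$ and $Q(\omega)$ are defined as for a history, and \eqref{GQ} holds with $t=m$.

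Run a given method on $\omega$, answering each question by the next unread entry of its row. Stop when an absent entry is requested, or at time $n$. Denote the resulting history by $h(\omega)$. Some entries may remain unread.

\medskip
{\bf Lemma 2.} {\it Let $A$ be a set of tables of one shape and of size $m$, and let $w\ge0$ be an integer with $m+w\le n$. Fix $k$ and a number $D$. Suppose that for each $\omega\in A$:

{\rm(a)} $D_i(\omega)=D_l(\omega)\le D_k(\omega)-D$;

{\rm(b)} along every $\bfm y^n$ that extends $h(\omega)$, question $k$ is asked at least $m_k+w$ times.

\noindent Then the error probability of the method satisfies}
\begin{equation}\label{lem2}
P_{\rm e}\ge\frac{c\,Q(A)}{n+1}\exp\Bigl\{-nF+\frac{\Lambda D}3+E_2w-\delta(n-m)\Bigr\}.
\end{equation}

{\bf Proof.} We have $3P_{\rm e}\ge\sum_{\bfm y^n}\min(L_i,L_l)$. Define $\mu_0(a,a')=\min(a,a')$ and
\begin{equation}\label{mu}
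\mu_{T+1}(a,a')=\mu_T(pa,qa')+\mu_T(qa,pa').
\end{equation}
These functions are homogeneous of degree one, and $\mu_T\le\mu_0$.

Suppose that every continuation of a history $h$ has at most $T$ further questions $i$ or $l$. Then
\begin{equation}\label{two}
\sum_{\bfm y^n\text{ extending }h}\min(L_i,L_l)\ge\mu_T\bigl(L_i(h),L_l(h)\bigr).
\end{equation}
This follows by backward induction on the length of $h$. For a question $i$ or $l$ use \eqref{mu}. For question $k$ use homogeneity, since its answer multiplies $L_i$ and $L_l$ by the same factor.

Let $h=h(\omega)$ with $\omega\in A$, and let $N_i,N_l$ be the numbers of questions $i,l$ in $h$. By (b), inequality \eqref{two} holds with $T=n-m_k-w-N_i-N_l$. Expand its right-hand side by \eqref{mu}, once for each of the $m_i+m_l-N_i-N_l$ unread entries of rows $i$ and $l$. Expand it by homogeneity for the unread entries of row $k$. The result is
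$$
\sum_{\omega':\,h(\omega')=h}\mu_{n-m-w}\bigl(L_i(\omega'),L_l(\omega')\bigr),
$$
where $\omega'$ runs over tables of the given shape.

For a fixed shape, no history $h(\omega)$ is a proper prefix of another. We may therefore add over the distinct histories and keep only the tables in $A$. Since $L_i=L_l$ on $A$,
$$
3P_{\rm e}\ge\mu_{n-m-w}(1,1)\sum_{\omega\in A}L_i(\omega).
$$
By (a) and \eqref{GQ}, $L_i(\omega)\ge e^{-Fm+\Lambda D/3}Q(\omega)$. Finally,
$$
\mu_T(1,1)\ge\binom T{\lfloor T/2\rfloor}p^{\lceil T/2\rceil}q^{\lfloor T/2\rfloor}\ge\frac{\sqrt{p/q}}{T+1}\,e^{-E_2T}.
$$
Together these give \eqref{lem2}. $\triangle$

\section{Proof of Theorem 1}

Keeping the messages with the smallest conditional error shows that $P^{(r)}_{\rm e}(M,n,p)$ is nondecreasing in $M$. For a length $s$ put
$$
s_j^*=s\,\frac{\rho^j-\rho^{r+1}}{1-\rho^{r+1}},\qquad j=0,\ldots,r+1 .
$$
By \eqref{gap}, for each $j\le r$,
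\begin{equation}\label{geo}
\frac{E_2}3(s_j^*-s_{j+1}^*)-\delta s_j^*=\frac{E_2}3(\rho s_j^*-s_{j+1}^*)=g_rs .
\end{equation}

{\it Upper bound}. Lemma 1 with $s_j=\lfloor s_j^*\rfloor$ gives
\begin{equation}\label{sched}
\E_Q\bigl[W(\bfm y^n)\mid\bfm y^{n-s}\bigr]\le e^{-\delta s}W(\bfm y^{n-s})+C(r+1)e^{g_rs}.
\end{equation}
For $s=n$, this and \eqref{Bhat} prove the bound for three messages.

Identify four messages with the vectors $(x_1,x_2,x_3)\in\{\pm1\}^3$ for which $x_1x_2x_3=1$. Let question $k$ transmit $x_k$, and let $S_k$ be the sum of the received answers $\pm1$ to that question. The likelihood of a message is then $(pq)^{t/2}\exp(\frac\Lambda2\sum_kx_kS_k)$.

Two distinct messages agree in exactly one coordinate. Adding the geometric means of the likelihoods over the two pairs that agree in coordinate $k$ gives
$$
B_k=2(pq)^{t/2}\cosh(\Lambda S_k/2).
$$
Thus $4P_{\rm e}\le\sum_{\bfm y^n}(B_1+B_2+B_3)$. These $B_k$ change under summation over an answer exactly as in Lemma 1. Moreover,
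$$
G:=(B_1B_2B_3)^{1/3}\le8(pq)^{t/2}\prod_k\cosh(\Lambda S_k/6).
$$
Summing the right-hand side over any one answer multiplies it by $2\sqrt{pq}\cosh(\Lambda/6)=e^{-F}$. Hence $\sum_{\bfm y^t}G\le8e^{-Ft}$. These are all the properties used in the proof of Lemma 1. For $s=n$ its bound on the error probability therefore holds for four messages too, up to a constant factor.

\smallskip
{\it Lower bound}. It suffices to take $M=3$. Fix a method with $r$ scheduled instants, take $s=n$, and put $m_j=\lfloor(n-s_j^*)/3\rfloor$. Here $j$ indexes the stages: $m_0=0$ and $m_{r+1}=\lfloor n/3\rfloor$.

For a table $\omega$ with three rows of length $m_r$, let $\omega^{(j)}$ consist of the first $m_j$ entries of each row. Let $\Omega$ be the set of $\omega$ for which $D_1=D_2=D_3$ in each of $\omega^{(0)},\ldots,\omega^{(r)}$. The points $m_j$ cut the rows into $3r$ pieces. Prescribing a most probable number of ``yes'' in each piece, equally in all rows, shows that
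$$
Q(\Omega)\ge(n+1)^{-3r}.
$$

Call a pair $(j,k)$ with $0\le j\le r$ \emph{forcing} for $\omega$ if question $k$ is asked at least $m_{j+1}$ times along every $\bfm y^n$ that extends $h(\omega^{(j)})$. We claim that each $\omega$ has a forcing pair.

Suppose there is none. We show by induction that $h(\omega^{(j)})$ covers the first $j$ blocks. This is trivial for $j=0$. If it holds for $j$, then $h(\omega^{(j)})$ determines all questions of the first $j+1$ blocks, because the instants are scheduled. No pair $(j,k)$ is forcing, so each question occurs fewer than $m_{j+1}$ times in these blocks. For $j<r$ this completes the induction step. For $j=r$ it gives $n<3m_{r+1}$, which is false.

Consequently, one pair $(j,k)$ is forcing on a subset of $\Omega$ of measure at least $Q(\Omega)/(3r+3)$. Apply Lemma 2 to the corresponding tables $\omega^{(j)}$, with $D=0$, $m=3m_j$ and $w=m_{j+1}-m_j$. By \eqref{geo},
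$$
E_2w-\delta(n-m)\ge g_rn-C,
$$
and the lower bound in \eqref{th1} follows. $\triangle$

\section{Proof of Theorem 2 and the Corollary}

{\it Transmission method}. We apply Berlekamp's rule, to ask about the most probable message, to a forecast of the state made under $Q$. The receiver interrupts when the forecast error becomes comparable with the remaining time. Under $Q$ the remaining time then typically drops from $s$ to about $\sqrt s$. A similar square-root recursion produces $\ln\ln n$ batches in bandit problems \cite{PRCS}.

Put
$$
a=\min\Bigl\{\frac v{16},\frac\delta{3\Lambda}\Bigr\},\qquad b=\frac{a^2}2,\qquad s_*=\frac{56}v,
$$
and fix $r_1$ with $g:=g_{r_1}\le b/8$. The \emph{spread} of a vector is its largest coordinate minus its smallest.

A \emph{cycle} starts at time $0$ or at a feedback instant, with remaining time $s\ge s_*$ and with $(D_1,D_2,D_3)$ of spread at most $2as+7$. Initially the forecast is $\hat D_k=D_k$. At each step the transmitter answers a question $k$ with the smallest $\hat D_k$, and $\hat D_k$ is increased by $v$. These questions do not depend on the outputs within the cycle.

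While the spread of the forecast exceeds $v$, its maximum stays fixed and its sum grows by $v$ per step. Once the spread is at most $v$, it remains so. Thus the spread never exceeds $2as+7$, and it is at most $v<1$ after no more than $2(2as+7)/v\le s/2$ steps.

The cycle ends, with a feedback instant, the first time that
$$
\max_k|D_k-\hat D_k|\ge as',
$$
where $s'$ is the time then remaining. This happens at $s'=0$ at the latest. At that instant $\max_k|D_k-\hat D_k|\le as'+3$. If $s'\le s/2$, the spread of $(D_k)$ is at most $2as'+7$, as required for the next cycle. If $s'>s/2$, we say that the cycle ends \emph{early}. The spread is then at most $6as'+13$.

Under $Q$, each $D_k-\hat D_k$ is a sum of at most $s$ independent centred variables, each confined to an interval of length $2$. Hoeffding's maximal inequality \cite{Hoe} gives, conditionally on the start of the cycle,
\begin{equation}\label{tail}
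Q\{s'\ge x\}\le6e^{-bx^2/s},\qquad x>0 .
\end{equation}

Let $J=r-r_1\ge0$. Run cycles until one ends early, or the remaining time is below $s_*$, or $J$ cycles are completed. Let $s_{\rm f}$ be the time then remaining. Finish with the scheduled method \eqref{sched} with $r_1$ instants. At most $r$ instants are used in all. At the changeover the spread is at most $6as_{\rm f}+13$, so $W\le Ce^{\delta s_{\rm f}}$. By \eqref{Bhat} and \eqref{sched},
$$
P_{\rm e}\le Ce^{-nF}\E_Qe^{gs_{\rm f}} .
$$

We estimate the three ways of stopping. By \eqref{tail}, an early end of a cycle started at $s$ contributes at most $6e^{-bs/4+gs}\le6e^{-bs/8}$ to the conditional expectation. Successive cycles start at distinct integers $s$, so early ends contribute at most $C$ in total. The case $s_{\rm f}<s_*$ also contributes at most $C$.

For the last case, let $s_0=n$ and let $s_j$ be the time remaining after cycle $j$, with $s_j=0$ if that cycle is not run. Integrating \eqref{tail} gives $\E_Q\exp(bs'^2/(2s))\le7$. For $0<\varepsilon\le1$ and $\alpha>0$,
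$$
\alpha s'\le\frac{\varepsilon bs'^2}{2s}+\frac{\alpha^2s}{2\varepsilon b}.
$$
Jensen's inequality therefore yields
$$
\E_Qe^{\alpha s_{j+1}}\le7^\varepsilon\,\E_Q\exp\Bigl\{\frac{\alpha^2s_j}{2\varepsilon b}\Bigr\}.
$$
Take $\alpha=\alpha_i=b2^{-i}e^{-2^i}$ and $\varepsilon=2^{-i}$, so that $\alpha^2/(2\varepsilon b)=\alpha_{i+1}$. Since $g\le\alpha_0$, iteration gives $\E_Qe^{gs_J}\le49e^{\alpha_Jn}$. Hence, for all $n$ and all $r\ge r_1$,
\begin{equation}\label{trigup}
\tilde P^{(r)}_{\rm e}(3,n,p)\le C\exp\bigl\{-nF+ne^{-2^{r-r_1}}\bigr\}.
\end{equation}

\smallskip
{\it Lower bound on the error probability}. Since $\ln\cosh x<x\tanh x$ for $x>0$, we have $\delta<\Lambda v/6$. Fix $\kappa\in(0,1]$ such that
$$
\gamma:=\Lambda v/3-(2+\kappa)\delta>0 .
$$
For a small $\eta=\eta(p)\le1/2$, chosen below, put $\sigma_0=1$ and $\sigma_{j+1}=\sigma_j\eta^{2^{r-j+1}-1}$ for $0\le j\le r$. Then
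\begin{equation}\label{sig}
\sigma_{j+1}^2/\sigma_j=\sigma_{r+1}\eta^{r-j+1},\qquad\sigma_{r+1}\ge\eta^{2^{r+2}} .
\end{equation}
Assume $n\sigma_{r+1}\ge2$. Let $d_j$ be the least even integer not below $n\sigma_{j+1}$, and define
$$
s_0=n,\qquad\ell_j=\Bigl\lfloor\frac{s_j-(2+\kappa)d_j}3\Bigr\rfloor,\qquad s_{j+1}=s_j-3\ell_j-2d_j .
$$
Then $s_{j+1}\ge\kappa d_j$, so $s_j\ge\kappa n\sigma_j$ and $2\le d_j\le2n\sigma_{j+1}\le2\eta s_j/\kappa$. For small $\eta$ this implies $\ell_j\ge s_j/4$ and $d_j\le u\ell_j$. Put $D_j^*=d_j-2\lfloor ud_j\rfloor$. This is an even integer between $vd_j$ and $d_j$.

Fix a method with $r$ triggered instants. We build a random table in stages $j=0,\ldots,r$, starting from the empty table. Each appended piece is uniform among the words with a prescribed number of ``yes''. Stage $j$ starts from a table $\omega$ of size $n-s_j$ with $D_1=D_2=D_3$.

\begin{enumerate}
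\item Each row is to be lengthened by $\ell_j$. Consider the questions that the method would ask after $h(\omega)$ if no further feedback came. The lengthened table has size less than $n$, so these questions would read some row to its end. Let $k=k_j$ be the first such row.
\item Append $\ell_j$ entries to each row. Prescribe $\lfloor u\ell_j\rfloor$ answers ``yes'' in rows $i,l$, and $\lfloor u\ell_j\rfloor-D_j^*/2$ in row $k$. The new table $\omega'$ has $D_i=D_l=D_k-D_j^*$.
\item If no feedback instant falls in $\bigl(|h(\omega)|,|h(\omega')|\bigr]$, stop. In this case $h(\omega')$ has read all of row $k$, by the choice of $k$.
\item Otherwise append $d_j$ entries to each of rows $i,l$, with $\lfloor ud_j\rfloor$ answers ``yes'' in each. Now $D_1=D_2=D_3$ again, and the size is $n-s_{j+1}$.
\end{enumerate}

The intervals in step 3 are disjoint for different stages, so the construction stops at some stage $j\le r$. There are fewer than $3^{r+2}$ sequences $(k_0,\ldots,k_j)$, and one of them has probability at least $3^{-r-2}$. Let $A$ be the set of final tables with that sequence. They all have the same shape.

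Let $\pi$ be the product of the $Q$-probabilities of the prescribed counts. The construction produces a given $\omega'\in A$ with probability $Q(\omega')/\pi$, so $Q(A)\ge3^{-r-2}\pi$. By the standard estimate for a type class, and since divergence is at most the $\chi^2$ distance, a piece of length $\ell$ has exactly $x$ answers ``yes'' with $Q$-probability at least
$$
\frac1{\ell+1}\exp\Bigl\{-\frac{(x-u\ell)^2}{\ell u(1-u)}\Bigr\}.
$$
Here $|x-u\ell|\le d_j$ in step 2, and $|x-u\ell|\le1$ in step 4. Stage $j$ therefore contributes to $\pi$ a factor of at least
$$
c(n+1)^{-5}\exp(-C_1n\sigma_{j+1}^2/\sigma_j),
$$
where $C_1$ depends on $p$ but not on $\eta$. By \eqref{sig}, the quantities $C_1n\sigma_{j+1}^2/\sigma_j$ add up to at most $2C_1\eta n\sigma_{r+1}$. Choose $\eta$ so small that also $2C_1\eta\le\gamma/2$.

Apply Lemma 2 to $A$ with $w=0$ and $D=D_j^*$. Since $n-m=s_j-3\ell_j\le(2+\kappa)d_j+3$,
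$$
\Lambda D/3-\delta(n-m)\ge\gamma d_j-3\delta\ge\gamma n\sigma_{r+1}-3\delta .
$$
Thus, whenever $n\eta^{2^{r+2}}\ge2$,
\begin{equation}\label{triglow}
\tilde P^{(r)}_{\rm e}(3,n,p)\ge[C(n+1)]^{-6(r+1)}\exp\Bigl\{-nF+\frac\gamma2\,n\eta^{2^{r+2}}\Bigr\}.
\end{equation}
Letting $n\to\infty$ in \eqref{trigup} and \eqref{triglow} gives \eqref{th2} for a sufficiently large $r_0$. $\triangle$

\medskip
{\bf Proof of the Corollary.} For scheduled instants put $r+1=\lceil\ln n/\ln(1/\rho)\rceil$ and $x_i=\rho^{-i}-1+i$. Then $x_0=0$, $x_{r+1}\ge n$, and
$$
\rho x_{i+1}-x_i=1-(1-\rho)i .
$$
With $s_j=\min\{n,\lceil x_{r+1-j}\rceil\}$, the sum in \eqref{lem1} is bounded by a convergent geometric series. Hence $P_{\rm e}\le Ce^{-nF}$ for three messages and, by \S\,3, for four.

So the least admissible $r$ is $O(\ln n)$. For this $r$, the lower bound in \eqref{th1} gives $\delta\rho^{r+1}n\le g_rn=O(\ln^2n)$. This proves the first statement.

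For triggered instants, \eqref{trigup} shows that $r=r_1+\lceil\log_2\ln n\rceil$ is enough. For the least admissible $r$, \eqref{triglow} gives $n\eta^{2^{r+2}}=O(\ln^2n)$. Hence $2^r\ge c\ln n$ for large $n$. $\triangle$

\section{Proof of Theorem 3}

The middle inequality in \eqref{th3} follows from monotonicity in $M$. For the same reason it suffices to prove the right inequality for $M=5$.

\smallskip
{\it Five messages}. The first block has a nonrandom length $\tau n$. Each of its columns is constant on some triple of messages. So one of the ten triples has at least $\tau n/10$ constant columns there. For this triple the outputs at those positions are independent of the message, and can be fixed at their best values. This leaves a method of length at most $n(1-\tau/10)$, and Theorem 1 gives
$$
P_{\rm e}\ge\exp\{-n(1-\tau/10)\Phi_r-o(n)\}.
$$
For $r=0$ we have $\tau=1$, and we are done.

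For $r\ge1$, fix any output of the first block. It has probability at least $p^{\tau n}$ under each message, and it is followed by a method with $r-1$ instants. Hence also $P_{\rm e}\ge p^{\tau n}\exp\{-n\Phi_{r-1}-o(n)\}$. Both bounds are uniform in $\tau$. Since $\Phi_{r-1}<\Phi_r$,
$$
F^{(r)}_5(p)\le\max_{0\le\tau\le1}\min\Bigl\{\Bigl(1-\frac\tau{10}\Bigr)\Phi_r,\ \Phi_{r-1}+\tau\ln\frac1p\Bigr\}<\Phi_r .
$$

\smallskip
{\it Zero rate}. The left inequality in \eqref{th3} is trivial for $r=0$. Let $r\ge1$ and $M=\lceil e^{Rn}\rceil$. Let $\mathcal W$ be the set of integer vectors $\bfm w=(w_1,\ldots,w_M)$ with $0\le w_i\le6$ and $\sum w_i=12$. Then $|\mathcal W|\le M^{12}$. Call $\bfm w$ \emph{flat} if three of its coordinates equal $4$.

Put $L^{\bfm w}=\prod_iL_i^{w_i/12}$. If the column $\bfm x\in\{\pm1\}^M$ is used, summation over its output multiplies $L^{\bfm w}$ by
\begin{equation}\label{fac}
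e^{-E_2}\cosh\bigl(\Lambda\langle\bfm w,\bfm x\rangle/24\bigr)\le1 .
\end{equation}
The following lemma is proved in the Appendix.

\medskip
{\bf Lemma 3.} {\it Let $\mathcal N\subset\mathcal W$ be a nonempty set in which any two vectors differ by at most $1$ in each coordinate. Then there is a random column $\bfm x$ such that $|\langle\bfm w,\bfm x\rangle|=4$ always holds for flat $\bfm w\in\mathcal N$, and $\E\langle\bfm w,\bfm x\rangle^2\le15$ for all other $\bfm w\in\mathcal N$.}

\medskip
Draw $\Delta$ such columns independently, where $\Delta/\ln M$ exceeds a large absolute constant. By Hoeffding's inequality and the union bound, some realization has empirical mean of $\langle\bfm w,\bfm x\rangle^2$ at most $15.5$ for all nonflat $\bfm w\in\mathcal N$. Call it a \emph{code for $\mathcal N$}.

For flat $\bfm w\in\mathcal N$, the product of the factors \eqref{fac} over this code is $e^{-F\Delta}$. For nonflat $\bfm w\in\mathcal N$ it is at most $e^{-(F+\delta/64)\Delta}$. The latter follows from the concavity of $\ln\cosh\sqrt x$, the convexity of $\ln\cosh x$, and $\sqrt{15.5}/4<63/64$.

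Define
$$
\psi(\bfm w)=48-\sum_iw_i^2,\qquad\lambda(t)=\frac{\delta\min(t,n-t)}{64\cdot36},
$$
$$
U_{\bfm w}(\bfm y^t)=L^{\bfm w}e^{\lambda(t)\psi(\bfm w)},\qquad U=\max_{\bfm w\in\mathcal W}U_{\bfm w}.
$$
We have $|\psi|\le36$, and $\psi=0$ on flat vectors. So over a block of length $\Delta$ the factor $e^{\lambda\psi}$ grows by at most $e^{\delta\Delta/64}$, and for flat vectors it is constant. At $t=0$ we have $U=1$. At $t=n$, $U$ is at least the second largest likelihood, whence $P_{\rm e}\le\sum_{\bfm y^n}U$.

At a feedback instant $0<t<n$ put
$$
\mathcal N=\{\bfm w:\ U_{\bfm w}>e^{-\lambda(t)}U\}.
$$
This set satisfies the condition of Lemma 3, by the usual exchange argument. Suppose $\bfm w,\bfm w'\in\mathcal N$ and $w_i\ge w_i'+2$, and choose $l$ with $w_l<w_l'$. Move one unit from $i$ to $l$ in $\bfm w$, and one from $l$ to $i$ in $\bfm w'$. Both vectors stay in $\mathcal W$, the product $L^{\bfm w}L^{\bfm w'}$ is unchanged, and $\psi(\bfm w)+\psi(\bfm w')$ grows by at least $2$. The new product $U_{\bfm w}U_{\bfm w'}$ would then exceed $U^2$, which is impossible.

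Use a code for $\mathcal N$ on a block of length $\Delta\le\lambda(t)/E_2$. Then every $\bfm w\in\mathcal W$ satisfies
$$
\sum_{\bfm y^{t+\Delta}\text{ extending }\bfm y^t}U_{\bfm w}(\bfm y^{t+\Delta})\le e^{-F\Delta}U(\bfm y^t).
$$
For $\bfm w\in\mathcal N$ this follows from the properties of the code. For $\bfm w\notin\mathcal N$, \eqref{fac} bounds the sum by $e^{\delta\Delta/64-\lambda(t)}U\le e^{(\delta-E_2)\Delta}U$. Hence such a block multiplies $\sum U$ by at most $M^{12}e^{-F\Delta}$. An arbitrary block multiplies it by at most $M^{12}e^{(E_2-F)\Delta}$.

Put $\varepsilon=1/25000$, $J=\lfloor(r-1)/2\rfloor$ and $a_j=\lfloor\frac n2(1+\varepsilon)^{-j}\rfloor$. Take the $2J+1\le r$ instants
$$
a_J,\ \ldots,\ a_1,\ a_0,\ n-a_1,\ \ldots,\ n-a_J .
$$
Since $\delta>E_2/9$, we have $\lambda(t)/E_2\ge\min(t,n-t)/20736$. So for large $n$ every block except the first and the last has $\Delta\le\lambda(t)/E_2$. These blocks have lengths proportional to $n$, so the required codes exist if $R$ is small enough, depending on $r$.

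Use arbitrary codes in the first and last blocks, whose total length is at most $n(1+\varepsilon)^{-J}$. Then
$$
P_{\rm e}\le M^{12(r+1)}\exp\bigl\{-nF+nE_2(1+\varepsilon)^{-J}\bigr\}.
$$
Letting $n\to\infty$ and then $R\to0$ proves the left inequality in \eqref{th3}, with $c_0=\frac12\ln(1+\varepsilon)$. $\triangle$

\bigskip
\hfill{\large\sl APPENDIX}

\medskip
{\bf Proof of Lemma 3.} Put $b_i=\min_{\bfm w\in\mathcal N}w_i$, and number the messages so that $b_1\ge b_2\ge\ldots$\,. Every $\bfm w\in\mathcal N$ has $w_i\in\{b_i,b_i+1\}$. A flat vector can belong to $\mathcal N$ only in case 1 below.

\smallskip
1) Let $b_1\le4$ and $b_3\ge3$. Call $j\in\{1,2,3\}$ admissible if $b_j=b_1$, and choose an admissible $j$ uniformly. Set $x_i=1$ exactly on $\{1,2,3\}\setminus\{j\}$.

The total weight of this pair is at least $6$. It is at most $8$, because either all weights are at most $4$ (if $b_1=3$) or $w_j\ge4$ (if $b_1=4$). So $\langle\bfm w,\bfm x\rangle\in\{0,2,4\}$, and the value is $4$ for flat $\bfm w$.

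Conversely, suppose the value is $4$ for every admissible $j$. If $b_1=3$, all three pairs have weight $8$, so $\bfm w$ is flat. If $b_1=4$, then $w_j=4$ for admissible $j$, the other weights among the first three are at most $4$, and $w_1+w_2+w_3=12$. Again $\bfm w$ is flat. Hence a nonflat $\bfm w$ has second moment at most $(16+16+4)/3=12$.

\smallskip
2) If $b_1\ge5$, set $x_i=1$ only for $i=1$. If $(b_1,b_2)=(3,2)$, set $x_i=1$ only for $i=1,2$. In both cases $|\langle\bfm w,\bfm x\rangle|\le2$.

\smallskip
3) Let $b_1\le4$ and $b_1-b_2\ge2$. Set $x_1=1$, and let the other signs be independent with mean $-\alpha$, where $\alpha=(b_1-1)/4$. Then
$$
\E\langle\bfm w,\bfm x\rangle^2=\bigl(w_1-\alpha(12-w_1)\bigr)^2+(1-\alpha^2)\sum_{i>1}w_i^2 .
$$
Since $w_i\le b_1-1$ for $i>1$, we obtain the following upper bounds:
$$
\begin{array}{c|cccccc}
(b_1,w_1)&(2,2)&(2,3)&(3,3)&(3,4)&(4,4)&(4,5)\\ \hline
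\sum_{i>1}w_i^2&10&9&17&16&22&19\\
\E\langle\bfm w,\bfm x\rangle^2&77/8&9&15&12&109/8&67/8
\end{array}
$$

\smallskip
4) In the remaining case $b_1-b_2\le1$, $b_3\le2$ and $(b_1,b_2)\ne(3,2)$. We use a randomized form of the alternating partition of Spencer and Winkler \cite{SW}. Add a coordinate of weight zero if $M$ is odd. Let $x_1,x_3,\ldots$ be independent fair signs, and put $x_{2j}=-x_{2j-1}$.

The second moment is $\sum e_j^2$, where $e_j=|w_{2j-1}-w_{2j}|$. Put $\beta_j=b_{2j-1}-b_{2j}$. Then
$$
e_j\le\beta_j+1,\qquad\beta_1\le1,\qquad\sum_{j\ge2}\beta_j\le b_3,\qquad\sum_je_j\le12-2b_2 .
$$
Consequently,
$$
\sum_je_j^2\le\sum_je_j+\sum_j\beta_j(\beta_j+1)\le12+2\beta_1+\bigl[b_3(b_3+1)-2b_2\bigr].
$$
The bracket is nonpositive unless $b_2=b_3=2$. In that case it equals $2$ and $\beta_1=0$. So the second moment is at most $14$. $\triangle$

\begin{thebibliography}{99}

\bibitem{Ber} E.~R. Berlekamp, \emph{Block Coding with Noiseless Feedback}, Ph.D. thesis, MIT, 1964.

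\bibitem{Bur} M.~V. Burnashev, On the reliability function for a BSC with noiseless feedback at zero rate, \emph{Probl. Inf. Transm.}, 2022, vol.~58, no.~3.

\bibitem{BY} M.~V. Burnashev and H.~Yamamoto, On the zero-rate error exponent for a BSC with noisy feedback, \emph{Probl. Inf. Transm.}, 2008, vol.~44, no.~3; arXiv:0808.2092.

\bibitem{GGZ} M.~Gupta, V.~Guruswami, and R.~Y. Zhang, Binary error-correcting codes with minimal noiseless feedback, \emph{Proc. STOC}, 2023; arXiv:2212.05673.

\bibitem{BEKSZ} M.~Braverman, K.~Efremenko, G.~Kol, R.~R. Saxena, and Z.~Zhang, Round-vs-resilience tradeoffs for binary feedback channels, \emph{Proc. ITCS}, 2025, LIPIcs, vol.~325, pp.~22:1--22:23.

\bibitem{Zong} Y.~Zong, Fixed-length feedback reliability of finite discrete memoryless channels, arXiv:2612.28071, 2026.

\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}, Cambridge Univ. Press, 2020.

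\bibitem{PRCS} V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg, Batched bandit problems, \emph{Ann. Statist.}, 2016, vol.~44, no.~2, pp.~660--681.

\bibitem{Hoe} W.~Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.}, 1963, vol.~58, pp.~13--30.

\bibitem{SW} J.~Spencer and P.~Winkler, Three thresholds for a liar, \emph{Combin. Probab. Comput.}, 1992, vol.~1, pp.~81--93.

\end{thebibliography}

\end{document}
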